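# Optimal Data Summaries for Distributional Robustness in a Class of Fractional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) over a $\chi^2$ ball is often identified with variance regularization. Either form can be scaled to large datasets by replacing the samples with a few weighted representatives. We ask how many representatives are needed to preserve the objective within $\epsilon$ at every decision, for the fractional objectives of logit facility location and security games. For $d$-dimensional samples, $O(\log^d(1/\epsilon))$ representatives suffice for the variance regularized form. For the minimax form, at any fixed radius and any $d\ge2$, the worst-case number is $\epsilon^{-\gamma_d}$ up to logarithmic factors, where

$$\gamma_d=\frac{2d}{d+5}\quad (d\le 10),\qquad \gamma_d=\frac{2(d-2)}{d+2}\quad (d\ge 10).$$

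The two forms therefore differ exponentially in how far their data can be compressed, and the optimal exponent changes form at dimension ten. The lower bound holds for the plain logit model and applies to every encoding of the data.

## 1 Introduction

Decision problems built on discrete choice models have one fractional term for each observed client or adversary. Bose, Sinha and Mai [2022] solve robust versions of such problems to near global optimality with a mixed-integer cone program. The program grows with the number of samples, so they first reduce the data to $S$ weighted representatives by clustering or stratified sampling. They leave open how to do this reduction more effectively. They also work with the variance regularized form of DRO, under the assumption that it agrees with the minimax form.

This raises two questions. *How small can $S$ be for the best possible reduction? Does the answer depend on which form is used?* The two forms differ only in whether the adversary's weights must be non-negative. We show that this constraint decides whether $S$ is polylogarithmic or polynomial in $1/\epsilon$. A preliminary result (Theorem 1) gives the polylogarithmic bound for variance regularization.

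Our *first contribution* is a summary of size $\widetilde O(\epsilon^{-\gamma_d})$ for the minimax form (Theorem 2). It consists of reweighted data points and requires no lower bound on the variance. The difficulty is that the minimax value involves the square root of a truncated second moment. That moment may be tiny, so approximating it additively is not enough.

Our *second contribution* is a matching lower bound (Theorem 3). It comes from two different constructions. Smoothly spread data are the hardest below dimension ten. Above dimension ten, the hardest data consist of one common type and many rare types.

**Related work:** Duchi and Namkoong [2019] prove that the two forms agree when the variance is large enough relative to the radius. The clustering bound of Bose et al. [2022] calls for at least order $\epsilon^{-d}$ representatives on full-dimensional data, as does scenario reduction in Wasserstein distance (see Rujeerapaiboon et al. [2022] for this approach). Random sampling needs order $\epsilon^{-2}$ [Duchi and Namkoong, 2021].

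The closest results concern *expectations* of powers of ramp functions and absolute values [Bourgain et al., 1989, Matoušek, 1996, Li et al., 2023, Siegel, 2023]. For the squared ramp, Siegel obtains additive error $S^{-1/2-5/(2d)}$. Even for linear objectives, passing this rate through the square root yields only $S=\epsilon^{-4d/(d+5)}$. Our exponent $\gamma_d$ is strictly below each of $d$, $2$ and $4d/(d+5)$. It shows that the square root costs nothing in the exponent for $d\le10$, and has an unavoidable cost for $d>10$.

We borrow several tools. Repeated thinning by partial colorings follows Matoušek and Siegel. Lemma 3 is a variant of their covering lemmas, proved here with the parametrization of Minty [1962], in the spirit of Dudley [1974]. Lemma 2 is a nested version of the Macbeath region coverings of Arya et al. [2017] and Abdelkader and Mount [2018]. Theorem 1 uses the classical moment matching of Tchakaloff [1957]. Lower bounds that combine harmonic analysis with counting appear in Li et al. [2023], and isolating points by halfspaces is a standard device for coreset lower bounds [Munteanu et al., 2018].

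## 2 Background, Notation and a First Result

We write $y_+=\max(y,0)$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_P$ for the norm of $L^2(P)$. Samples $x$ lie in a compact set $X\subset\mathbb R^d$ with $d\ge2$. Decisions $z$ lie in an arbitrary set $Z$. We assume

$$F(z,x)=\frac{A_z(x)}{B_z(x)},\qquad A_z,B_z\text{ affine in }x,\qquad |A_z|\le\Lambda,\quad 1\le B_z\le\Lambda\ \text{ on }X. \tag{1}$$

Nothing is assumed about the dependence on $z$. The positive constants $c,C$ may change from line to line. They depend only on $d$, $\Lambda$ and the radius $r$ defined next.

**Distributionally Robust Optimization:** For a distribution $P$ on $X$ and a fixed $r>0$, the minimax objective is

$$\mathcal D_P(z)=\min\big\{\mathbb E_P[p\,F(z,x)] : p\ge0,\ \mathbb E_Pp=1,\ \mathbb E_P(p-1)^2\le r\big\}.$$

In the notation of Bose et al. [2022], $P$ is the empirical distribution of $N$ samples and $r=2\xi/N$. Put $\kappa=\sqrt{1+r}$. We use the dual formula [Duchi and Namkoong, 2021, Lemma 1]

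$$\mathcal D_P(z)=\sup_{\eta\in\mathbb R}J_P(z,\eta),\qquad J_P(z,\eta)=\eta-\kappa\,\|(\eta-F(z,\cdot))_+\|_P. \tag{2}$$

The function $J_P$ is concave in $\eta$.

**Lemma 1.** *(i) The supremum in (2) is attained. Every maximizer lies in $I=[-\Lambda,\frac{\kappa+1}{\kappa-1}\Lambda]$ and satisfies $P(F\le\eta)\ge\kappa^{-2}$.*

*(ii) For every coupling $(x,x')$ of $P$ and $Q$,*

$$|\mathcal D_P(z)-\mathcal D_Q(z)|\le\kappa\big(\mathbb E|F(z,x)-F(z,x')|^2\big)^{1/2}.$$

**Variance Regularizer:** Removing the constraint $p\ge0$ gives

$$\mathcal V_P(z)=\mathbb E_PF(z,x)-\sqrt{r\operatorname{Var}_PF(z,x)}.$$

**Summaries:** An *$\epsilon$-summary* of $P$ for $\mathcal D$ is a distribution $Q$ on $X$ with $|\mathcal D_P(z)-\mathcal D_Q(z)|\le\epsilon$ for all $z\in Z$. Its *size* is its number of atoms. Summaries for $\mathcal V$ are defined in the same way. Optimizing on a summary gives a $2\epsilon$-optimal decision for the original data, whatever budget or other constraints are later placed on $z$.

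**Theorem 1.** *For every finitely supported $P$ and integer $k\ge1$, there is a distribution $Q$ on at most $\binom{2k+d}{d}$ atoms of $P$ such that, for all $z$ and all $r$,*

$$|\mathcal V_P(z)-\mathcal V_Q(z)|\le2(1+\sqrt r)\,\Lambda e^{-k/\Lambda}.$$

*In particular, $\mathcal V$ has $\epsilon$-summaries of size $O(\log^d(1/\epsilon))$.*

All proofs are in the appendix.

## 3 Towards an Optimal Summary

**Notation:** Let $\beta=\max\{2d/5,\,(d-2)/2\}$, so that $1/\gamma_d=1/2+1/\beta$. Call an affine function $\ell$ *heavy* for $P$ if $P(\ell\ge0)\ge\alpha$, where $\alpha=1/(2\kappa^2)$.

By John's theorem, applied in the affine hull of $X$, we may choose coordinates in which $\operatorname{conv}X$ contains the origin, has diameter at most $1$, and all coefficients of $A_z,B_z$ are bounded by $C$. We use these coordinates for the upper bound.

### 3.1 General Construction

The integrand in (2) is $(\eta-F)_+=\ell_+/B_z$, where $\ell=\eta B_z-A_z$ is affine. By Lemma 1, only heavy $\ell$ matter. We look for one small linear space that approximates every such $\ell_+^2$ with error *proportional to* $\|\ell_+\|_P$, because an error of this form survives the square root. The space is built from two coverings.

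**Coarse Covering:** The boundary of a heavy halfspace passes close to one of a bounded number of anchor points. Once the anchor and a bound on $\|\ell_+\|_P$ are fixed, the normalized gradients of $\ell$ lie in a convex set of dimension at most $k=d-1$. We split this set into cells that can be dilated without moving far outside it.

**Lemma 2.** *Let $K\subset[-1,1]^k$ be compact and convex, with $k\ge1$, and let $J\ge0$ be an integer. There are partitions $\mathcal P_0,\dots,\mathcal P_J$ of $K$, each refining the previous one, with*

$$|\mathcal P_j|\le C(J+1)^{k+1}2^{j(k-1)/2}.$$

*Whenever $u,u',u''$ lie in one cell of $\mathcal P_j$, the point $u+2k(u'-u'')$ is within distance $2^{-j}$ of $K$.*

**Fine Covering:** Inside a cell, we approximate the sets $\{\ell>0\}$ using all $d$ parameters of $\ell$.

**Lemma 3.** *Let $\mu$ be a finite measure on a finite set $Y$. Let $\mathcal L$ be a family of functions $Y\to[-w,w]$ contained in an affine space of dimension $d$. For $0<\rho\le1$, there is a subfamily $\mathcal L'$ of size at most $C\rho^{-d}$ such that each $\ell\in\mathcal L$ has an $\ell'\in\mathcal L'$ with*

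$$\int\ell^4\,|1_{\ell>0}-1_{\ell'>0}|\,d\mu\le\rho^5w^4\mu(Y).$$

At scale $w$ there are about $w^{-(d-2)/2}$ coarse cells. For accuracy $\delta$, each needs about $(w/\delta)^{2d/5}$ fine sets. The product is largest at $w=1$ when $d<10$, and at $w=\delta$ when $d>10$. This is the source of the exponent $\beta$.

**Lemma 4.** *Let $P$ be finitely supported and $0<\delta<1/2$. There is a linear space $\mathcal W$ of functions on its support that contains the constants, has dimension at most $C\delta^{-\beta}\log^{d+2}(1/\delta)$, and has the following property. For every heavy $\ell$ with $\|\nabla\ell\|_\infty\le1$, some $s\in\mathcal W$ satisfies*

$$\|\ell^2(1_{\ell>0}-s)\|_P\le C\delta\sqrt{\log(1/\delta)}\,\big(\|\ell_+\|_P+\delta^d\big).$$

**Thinning:** We now delete a constant fraction of the samples, while exactly preserving the integrals of functions in $\mathcal W$ multiplied by low-degree polynomials.

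**Lemma 5.** *If $P$ has $n\ge C$ atoms, there is a distribution $P'$ on at most $7n/8$ of them with*

$$\sup_z|\mathcal D_P(z)-\mathcal D_{P'}(z)|\le Cn^{-1/\gamma_d}\log^Cn.$$

Repeating this step gives the main upper bound.

**Theorem 2.** *Under (1), for every $0<\epsilon<1/2$, every finitely supported $P$ has an $\epsilon$-summary for $\mathcal D$ supported on at most $C\epsilon^{-\gamma_d}\log^C(1/\epsilon)$ of its atoms.*

### 3.2 Applications

In each case below, we assume that numerators and denominators are bounded and that denominators are bounded away from zero.

**Security Games with Quantal Response:** Suppose attacker types differ in their base attraction $x_j$ to each of the $M$ targets. With defender utility $u_j$ and a common response $g_j$ to coverage,

$$F(z,x)=\frac{\sum_jx_j\,u_j(z_j)e^{g_j(z_j)}}{\sum_jx_j\,e^{g_j(z_j)}}.$$

This has the form (1) with $d\le M$.

**Facility Location and Cost Optimization:** Let $x_j$ be a client's attraction to site $j$, relative to the competitors. The capture probability is

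$$F(z,x)=\varphi(\langle z,x\rangle),\qquad\varphi(y)=\frac{y}{1+y}. \tag{3}$$

For facility location, $z$ is binary. For cost optimization, $z_j$ is the factor by which investment multiplies the attraction of site $j$. If the attraction vectors lie in a $d$-dimensional affine space, the summary size does not depend on the number of sites.

**Piecewise Approximations:** Bose et al. [2022] reduce general separable fractions to the form $(a^Tv+b)/(a'^Tv+b')$ with binary $v$. This satisfies (1) with $x=(a,b,a',b')$, and $d$ is the affine dimension of these coefficient vectors.

## 4 Limits on Reducing the Number of Samples

In this section, $F$ is the logit model (3) with $X=Z=[1,2]^d$, and $\epsilon$ is sufficiently small. Call a family of distributions *separated* if their functions $\mathcal D_P$ are pairwise more than $10\epsilon$ apart in the supremum norm on $Z$.

**Rare Types:** The adversary can raise the probability of a type from $1/n$ to order $1/\sqrt n$. If each rare type is, at some decision, the only one served worse than the common type, then a summary must record which rare types are present.

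**Lemma 6.** *For $d\ge3$, there is a separated family of size at least $\exp(c\,\epsilon^{-2(d-2)/(d+2)})$.*

**Smoothly Spread Types:** The constraint $p\ge0$ becomes active along a hyperplane. For suitable data, the curvature of $\varphi$ moves this hyperplane as $z$ is scaled. A single radius $r$ then probes an open set of hyperplanes.

**Lemma 7.** *For $d\ge2$, there is a separated family of size at least $\exp(c\,\epsilon^{-2d/(d+5)})$.*

**Theorem 3.** *Fix $d\ge2$ and $r>0$. For every sufficiently small $\epsilon$, there is an empirical distribution whose $\epsilon$-summaries for $\mathcal D$ all have size at least*

$$c\,\epsilon^{-\gamma_d}/\log(1/\epsilon),$$

*even if the representatives may be placed anywhere in $X$. Moreover, any encoding of empirical distributions that determines $\mathcal D_P$ within $\epsilon$ on all of $Z$ uses at least $c\,\epsilon^{-\gamma_d}$ bits in the worst case.*

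## 5 Conclusion

We determined, up to logarithmic factors, how many representative samples a $\chi^2$-robust fractional objective needs in each fixed dimension $d\ge2$. Variance regularization needs exponentially fewer, which gives a new reason to prefer it when it is an acceptable model of robustness.

The results are worst-case statements about size at a fixed radius. The constants grow with $d$, and we make no claim of a practical speedup. It remains open to determine the logarithmic factors, the dependence on $r$, and whether Theorem 1 is tight.

## References

A. Abdelkader and D. M. Mount. Economical Delone sets for approximating convex bodies. *SWAT*, 2018. See also Convex approximation and the Hilbert geometry, arXiv:2607.28885.

S. Arya, G. D. da Fonseca, and D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.*, 2017.

A. Bose, A. Sinha, and T. Mai. Scalable distributional robustness in a class of non convex optimization with guarantees. arXiv:2205.15624, 2022.

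J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.

J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 2019.

J. Duchi and H. Namkoong. Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*, 2021.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

Y. Li, H. Lin, and D. P. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. *SODA*, 2023.

S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. arXiv:1203.5747, 2012.

J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

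A. Munteanu, C. Schwiegelshohn, C. Sohler, and D. P. Woodruff. On coresets for logistic regression. *NeurIPS*, 2018.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

N. Rujeerapaiboon, K. Schindler, D. Kuhn, and W. Wiesemann. Scenario reduction revisited: fundamental limits and guarantees. *Math. Program.*, 2022.

J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

V. Tchakaloff. Formules de cubatures mécaniques à coefficients non négatifs. *Bull. Sci. Math.*, 1957.

## A Proof of Lemma 1

(i) Fix $z$ and write $J(\eta)=J_P(z,\eta)$. Since $|F|\le\Lambda$, we have $J(\eta)=\eta$ for $\eta\le-\Lambda$, and $J(\eta)\le\eta-\kappa(\eta-\Lambda)$ for $\eta\ge\Lambda$. Hence $J<J(-\Lambda)$ outside $I$. The maximum is therefore attained, and only in $I$.

Suppose $P(F\le\eta)<\kappa^{-2}$. Then $P(F<\eta+s)<\kappa^{-2}$ for small $s>0$. The inequality

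$$(\eta+s-F)_+\le(\eta-F)_++s\,1_{F<\eta+s}$$

gives $J(\eta+s)>J(\eta)$, so $\eta$ is not a maximizer.

(ii) The map $y\mapsto(\eta-y)_+$ is $1$-Lipschitz. The triangle inequality in $L^2$ of the coupling gives the stated bound on $|J_P-J_Q|$ for every $\eta$. Now take suprema. ∎

## B Proof of Theorem 1

The polynomial

$$q_z=\frac{A_z}{\Lambda}\sum_{j=0}^{k-1}\Big(1-\frac{B_z}{\Lambda}\Big)^j$$

has degree at most $k$. On $X$ it satisfies $|F-q_z|=|F|(1-B_z/\Lambda)^k\le\Lambda e^{-k/\Lambda}$.

By Carathéodory's theorem, some distribution $Q$ on at most $\binom{2k+d}{d}$ atoms of $P$ has the same moments as $P$ up to degree $2k$. Each $q_z$ then has the same mean and variance under $P$ and $Q$. The mean and the standard deviation are both $1$-Lipschitz in the supremum norm. Replacing $F$ by $q_z$ under each distribution proves the bound. ∎

## C Proof of Lemma 2

We use the universal barrier [Nesterov and Nemirovskii, 1994, Chapter 2]. Every bounded open convex set $\Omega\subset\mathbb R^k$ carries a smooth function $f$ with positive definite Hessian $H$ and the following properties. Write $\|y\|_v^2=y^TH(v)y$ for $v\in\Omega$.

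- (a) If $\|u-v\|_v<1$, then $u\in\Omega$.
- (b) If $\|u-v\|_v\le1/2$, then $H(v)/4\preceq H(u)\preceq4H(v)$.
- (c) For all $u\in\Omega$, $\langle\nabla f(v),u-v\rangle\le Ck$.

**One scale.** For $0<w\le1$, let $\Omega_w$ be the open $w$-neighborhood of $K$, and let $f$ be its barrier. Put $\mathcal E(v,\theta)=\{u:\|u-v\|_v\le\theta\}$ and fix $\theta\le1/4$. Choose points $v_1,v_2,\dots\in K$ greedily, each outside the ellipsoids $\mathcal E(v_i,\theta)$ of its predecessors.

The smaller ellipsoids $\mathcal E(v_i,\theta/8)$ are disjoint. Indeed, a common point for $i<j$ would give $H(v_i)\preceq16H(v_j)$ by (b), and hence $\|v_j-v_i\|_{v_i}\le5\theta/8$.

By (b), the integral of $\sqrt{\det H}$ over each smaller ellipsoid is at least $c\theta^k$. By (a) and concavity of the distance to $\partial\Omega_w$, each stays at distance at least $w/2$ from that boundary.

Let $R_s$ be the set of points of $\Omega_w$ whose distance to the boundary lies in $[s,2s)$. Its volume is at most $Cs$, because $\Omega_w$ is a convex subset of $[-2,2]^k$. On $R_s$, (c) gives $|\nabla f|\le C/s$. Since $\nabla f$ is injective,

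$$\int_{R_s}\det H=\operatorname{vol}\nabla f(R_s)\le Cs^{-k}.$$

By Cauchy–Schwarz, $\int_{R_s}\sqrt{\det H}\le Cs^{-(k-1)/2}$. Summing over $s=w/2,w,2w,\dots$ shows that the greedy process stops after at most

$$C\theta^{-k}w^{-(k-1)/2}\log(2/w)$$

points. Call the resulting set $\mathcal N_w$.

**Nesting.** For $u,v\in K$, define

$$d_w(u,v)=\sup_g|\log g(u)-\log g(v)|,$$

where $g$ ranges over affine functions that are positive on $\Omega_w$. This satisfies the triangle inequality, and $d_{w'}\le d_w$ when $w'\ge w$. If $u\in\mathcal E(v,\theta)$, then $v\pm(u-v)/\theta\in\overline{\Omega_w}$. Thus $|g(u)-g(v)|\le\theta g(v)$, and $d_w(u,v)\le2\theta$.

Take $\theta=1/(100k(J+1))$. Send each point of $K$ to a point of $\mathcal N_{2^{-J}}$ whose ellipsoid contains it. Send each point of that net to $\mathcal N_{2^{-(J-1)}}$ in the same way, and so on. Let $\mathcal P_j$ consist of the fibers of the composite map $K\to\mathcal N_{2^{-j}}$. These partitions are nested and have the claimed sizes.

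Every point of the fiber over $v$ is within $d_{2^{-j}}$-distance $a=1/(50k)$ of $v$. So for $u,u',u''$ in this fiber and any affine $g$ positive on $\Omega_{2^{-j}}$,

$$g\big(u+2k(u'-u'')\big)\ge g(v)\big(e^{-a}-4k\sinh a\big)>0.$$

By separation, $u+2k(u'-u'')\in\Omega_{2^{-j}}$. ∎

## D Proof of Lemma 3

By scaling, assume $w=1$ and $\mu(Y)=1$. Let $T$ be the span of the differences of members of $\mathcal L$, so $\dim T\le d$. By John's theorem, $T$ has an inner product whose norm satisfies $\|v\|_\infty\le|v|\le\sqrt d\,\|v\|_\infty$.

Define $g(\ell)\in T$ by $\langle g(\ell),v\rangle=\int v\,1_{\ell>0}\,d\mu$ for $v\in T$. Then $|g(\ell)|\le1$. If $Y'$ is the set where $1_{\ell>0}\ne1_{\ell'>0}$, then

$$\langle g(\ell)-g(\ell'),\ell-\ell'\rangle=\int_{Y'}|\ell-\ell'|\,d\mu.$$

Fix $\ell_0\in\mathcal L$. The points $\ell-\ell_0+g(\ell)$ lie in a ball of radius $2\sqrt d+1$ in $T$. Choose a $\rho$-net among them of size at most $C\rho^{-d}$, and let $\mathcal L'$ be the corresponding functions. Expanding the squared distance to the net, each $\ell$ has an $\ell'\in\mathcal L'$ with

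$$\|\ell-\ell'\|_\infty^2+2\int_{Y'}|\ell-\ell'|\,d\mu\le\rho^2.$$

On $Y'$ we have $|\ell|\le|\ell-\ell'|\le\rho$ pointwise. Hence $\int_{Y'}\ell^4\,d\mu\le\rho^3\int_{Y'}|\ell-\ell'|\,d\mu\le\rho^5$. ∎

## E Proof of Lemma 4

All points $x$ below lie in the support of $P$. Put $k=d-1$.

**Step 1: Normalization and anchors.** If $\ell\ge0$ on the support, take $s=1$. Otherwise $\ell$ takes both negative and non-negative values, so it is not constant. The left side of the claimed inequality is homogeneous of degree two in $\ell$, so it suffices to treat $\|\nabla\ell\|_\infty=1$. Then $\nabla\ell$ lies on one of the $2d$ facets of $[-1,1]^d$, and $|\ell|\le\sqrt d$.

Let $t$ be the smallest number of the form $2^i\delta^d$, $i\ge0$, with $\|\ell_+\|_P\le t$. Then $t\le2\|\ell_+\|_P+\delta^d$, and $t$ takes $O(\log(1/\delta))$ values.

Put $L=\sqrt{2/\alpha}$. By Markov's inequality and heaviness, the slab $\{0\le\ell\le Lt\}$ has mass at least $\alpha/2$. Slabs have VC dimension $O(d)$. By the $\varepsilon$-net theorem [Haussler and Welzl, 1987], a set of at most $C$ atoms meets every slab of mass at least $\alpha/2$. Call these atoms anchors.

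There are $O(\log(1/\delta))$ choices of facet, value of $t$, and anchor. We build a space for each choice, and let $\mathcal W$ be the sum of these spaces and the constants.

Fix a choice and move its anchor to the origin, so that $|x|\le1$. The functions to be handled have the form

$$\ell(x)=\langle u,x\rangle+b,\qquad0\le b\le Lt,\qquad u\in K:=\{u\in\text{facet}:\|\langle u,\cdot\rangle_+\|_P\le t\}.$$

The set $K$ is a compact convex subset of a copy of $[-1,1]^k$.

Let $w_j=2^{-j}$, and let $J\ge0$ be the least integer with $w_J\le\max(t,\delta)$. Then $J+1\le C\log(1/\delta)$. For $j\le J$ we have $t\le Cw_j$ and $\delta\le2w_j$. Apply Lemma 2 to $K$. For a cell $E$, let $\mathcal L_E$ be the set of functions above with $u\in E$.

**Step 2: An exceptional set for each cell.** Let $E\in\mathcal P_j$ with $j<J$. Choose $u_0,\dots,u_q\in\overline E$ spanning a simplex of maximum volume in the affine hull of $E$, where $q\le k$. By Cramer's rule, each $u\in E$ equals $u_0+\sum_ic_i(u_i-u_0)$ with $|c_i|\le1$. Define

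$$a(x)=\langle u_0,x\rangle,\qquad m(x)=\max_{0\le i\le q}|\langle u_i-u_0,x\rangle|,\qquad G_E=\{x:a(x)+2k\,m(x)\ge2w_j\}.$$

Then $|\langle u,x\rangle-a(x)|\le k\,m(x)$ for all $u\in E$.

If $x\in G_E$, one of the at most $2k+1$ points $y=u_0\pm2k(u_i-u_0)$ has $\langle y,x\rangle\ge2w_j$. By Lemma 2, each such $y$ is within distance $w_j$ of a point $u_y\in K$. So $\langle u_y,x\rangle\ge w_j$, and Markov's inequality gives

$$P(G_E)\le Ct^2/w_j^2. \tag{4}$$

Now suppose that $x\notin G_E$ and some member of $\mathcal L_E$ is positive at $x$. Then $a+2km<2w_j$ and $a+km>-Lt$ at $x$. These inequalities give $m(x)\le Cw_j$ and $|a(x)|\le Cw_j$. Hence, for such $x$,

$$|\ell'(x)|\le Cw_j\quad\text{for every }\ell'\in\mathcal L_E. \tag{5}$$

For $E\in\mathcal P_J$, let $G_E$ be the whole support.

**Step 3: Assigning points to scales.** For $E\in\mathcal P_j$, let $Y_E$ consist of the points $x$ such that:

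- $x\in G_E$;
- $x\notin G_{E'}$ for each cell $E'\supseteq E$ at a level below $j$;
- some member of $\mathcal L_E$ is positive at $x$.

Every member of $\mathcal L_E$ is bounded by $Cw_j$ in absolute value on $Y_E$. For $j=0$ this holds because $t\le C$. For $j\ge1$ it follows from (5) applied to the parent cell.

We also have $P(Y_E)\le Ct^2/w_j^2$. For $j<J$ this is (4). For $j=J$ and $t\ge\delta$, it holds because $w_J\le t$. The remaining case, $j=J$ and $t<\delta$, is treated separately below.

Apply Lemma 3 to $\mathcal L_E$ on $Y_E$, with $\mu$ the restriction of $P$ and $\rho_j=(\delta/(2w_j))^{2/5}$. Put the indicators of the sets $Y_E\cap\{\ell'>0\}$, $\ell'\in\mathcal L'$, into our space. For each $\ell\in\mathcal L_E$, one of these indicators, $s_E$, satisfies

$$\int_{Y_E}\ell^4(1_{\ell>0}-s_E)^2\,dP\le C\rho_j^5\,w_j^4\,\frac{t^2}{w_j^2}\le C\delta^2t^2. \tag{6}$$

In the remaining case, take $s_E=0$. There $w_J\le\delta$, so $\ell_+\le C\delta$ on $Y_E$. Thus $\int_{Y_E}\ell_+^4\,dP\le C\delta^2t^2$, which is the same final bound.

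Given $\ell$, let $E_0\supseteq\dots\supseteq E_J$ be the cells containing its gradient. The sets $Y_{E_j}$ are disjoint. They cover $\{\ell>0\}$, since a point with $\ell(x)>0$ belongs to $Y_{E_j}$ for the first $j$ with $x\in G_{E_j}$. With $s=\sum_js_{E_j}$, summing (6) gives

$$\|\ell^2(1_{\ell>0}-s)\|_P^2\le C(J+1)\delta^2t^2,$$

which is the required error bound.

**Step 4: Dimension.** The number of indicators is at most

$$C(J+1)^d\sum_{j=0}^J\Big(\frac1{w_j}\Big)^{(d-2)/2}\Big(\frac{2w_j}{\delta}\Big)^{2d/5}\le C(J+1)^{d+1}\delta^{-\beta}.$$

The inequality holds because both bases are at least $1$, their product is $2/\delta$, and both exponents are at most $\beta$. Multiplying by the number of choices in Step 1 completes the proof. ∎

## F Proofs of Lemma 5 and Theorem 2

We use the partial coloring theorem of Lovett and Meka [2012, Theorem 4], in the form obtained by letting its tolerance tend to zero.

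> If $v_j\in\mathbb R^m$ and $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$, then some $\sigma\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle\sigma,v_j\rangle|\le c_j|v_j|$ for all $j$.

**Proof of Lemma 5.** Let $\mathcal F$ be the family of functions $\psi=(\eta-F(z,\cdot))_+=\ell_+/B_z$ with $z\in Z$, $\eta\in I$, and $\ell=\eta B_z-A_z$ heavy for $P$. These functions are Lipschitz in the $2d+2$ bounded coefficients of $(\ell,B_z)$. So $\mathcal F$ has an $n^{-2}$-net $\mathcal F_0\subset\mathcal F$ in the supremum norm, of size at most $n^C$.

Let $\delta=(C_0n^{-1}\log^{2d+2}n)^{1/\beta}$ for a large constant $C_0$, and take $\mathcal W$ from Lemma 4. By the geometric series used in Appendix B, $B_z^{-2}$ is uniformly within $\delta$ of a polynomial $q$ of degree at most $D=O(\log(1/\delta))$.

Let $\mathcal U$ be the span of the products of members of $\mathcal W$ with polynomials of degree at most $D+2$. Then $1\in\mathcal U$, and

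$$\dim\mathcal U\le C\delta^{-\beta}\log^{2d+2}(1/\delta)\le n/100.$$

For $\psi\in\mathcal F$, apply Lemma 4 to a fixed multiple of $\ell$, and set $g_\psi=q\ell^2s\in\mathcal U$. Since $|\ell|\le C$ and $\ell_+\le\Lambda\psi$,

$$\|\psi^2-g_\psi\|_P\le\delta\|\ell_+^2\|_P+2\|\ell^2(1_{\ell>0}-s)\|_P\le C\delta\sqrt{\log n}\,\big(\|\psi\|_P+\delta^d\big). \tag{7}$$

Write $x_i$ for the atoms and $p_i$ for their masses. The set $T=\{i:p_i\le2/n\}$ has at least $n/2$ elements. Apply the partial coloring theorem in $\mathbb R^T$ to two groups of vectors:

- $(p_ig(x_i))_{i\in T}$ for $g$ in a basis of $\mathcal U$, with threshold $0$;
- $(p_i(\psi^2-g_\psi)(x_i))_{i\in T}$ for $\psi\in\mathcal F_0$, with threshold $C\sqrt{\log n}$.

The hypothesis holds because $n/100+1\le n/32$. After replacing $\sigma$ by $-\sigma$ if necessary, at least $n/8$ coordinates equal $-1$.

Set $\sigma_i=0$ outside $T$, and let $P'$ have masses $p_i(1+\sigma_i)$. It is a probability distribution because $1\in\mathcal U$. It has at most $7n/8$ atoms, and $P'\le2P$.

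Let $e_n=\delta n^{-1/2}\log n$. Since $4/5\le\beta\le d-1$, we have $\delta^d\le e_n$ and $n^{-2}\le e_n$ for large $n$. For $\psi\in\mathcal F_0$, (7) gives

$$\big|\|\psi\|_{P'}^2-\|\psi\|_P^2\big|\le C\sqrt{\frac{\log n}{n}}\,\|\psi^2-g_\psi\|_P\le Ce_n\big(\|\psi\|_P+e_n\big).$$

It follows that $\big|\|\psi\|_{P'}-\|\psi\|_P\big|\le Ce_n$. To see this, divide by $\|\psi\|_P$ if $\|\psi\|_P\ge e_n$. Otherwise use $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$. The bound extends from the net to all of $\mathcal F$.

By Lemma 1(i) and $P'\le2P$, the maximizers of both $J_P(z,\cdot)$ and $J_{P'}(z,\cdot)$ give members of $\mathcal F$. Therefore

$$|\mathcal D_P(z)-\mathcal D_{P'}(z)|\le Ce_n\le Cn^{-1/2-1/\beta}\log^Cn.\qquad∎$$

**Proof of Theorem 2.** Apply Lemma 5 until at most $S$ atoms remain, where $S\ge C$. The support sizes at which it is applied exceed $S$ and decrease geometrically. The total error is thus at most $CS^{-1/\gamma_d}\log^CS$. This is at most $\epsilon$ for some $S\le C\epsilon^{-\gamma_d}\log^C(1/\epsilon)$. ∎

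## G Proof of Lemma 6

Use orthonormal coordinates $\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ in which the center of $[1,2]^d$ is $x_0=(R,0,0)$, with $R=3\sqrt d/2$. For small $h$, choose $n=\lfloor ch^{-(d-2)}\rfloor$ points $a_i$ in the unit ball of $\mathbb R^{d-2}$ at mutual distance at least $h$. With $\zeta=1/10$, define

$$z_i=\big(R,\ \zeta|a_i|^2,\ \zeta a_i\big),\qquad x_j=x_0+\zeta\Big(\frac{\zeta(|a_j|^2-h^2/2)}{R},\ 1,\ -2a_j\Big).$$

These points are within distance $1/2$ of $x_0$, so they lie in $[1,2]^d$. Also

$$\langle z_i,x_j-x_0\rangle=\zeta^2\big(|a_i-a_j|^2-h^2/2\big).$$

This is positive for $j\ne i$ and equals $-\zeta^2h^2/2$ for $j=i$.

Fix $m_0=(1+\kappa^{-2})/2$ and put $\mu=(1-m_0)/n$. For $T\subseteq\{1,\dots,n\}$, let $P_T$ give mass $\mu$ to each $x_j$ with $j\in T$, and the remaining mass to $x_0$.

If $i\notin T$, then $x_0$ minimizes $F(z_i,\cdot)$ on the support. Hence $\mathcal D_{P_T}(z_i)\ge F(z_i,x_0)$.

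If $i\in T$, let the adversary put probability $\theta=\sqrt{\mu(\kappa^2-1/m_0)}$ on $x_i$ and $1-\theta$ on $x_0$. For small $h$ we have $\theta<1$. The corresponding density $p$ is feasible, because $\mathbb Ep^2\le\theta^2/\mu+1/m_0=1+r$. Hence

$$\mathcal D_{P_T}(z_i)\le F(z_i,x_0)-c\theta h^2\le F(z_i,x_0)-ch^{(d+2)/2}.$$

The $2^n$ functions $\mathcal D_{P_T}$ are therefore pairwise at least $ch^{(d+2)/2}$ apart. Take $h=C\epsilon^{2/(d+2)}$. ∎

## H Proof of Lemma 7

**Step 1: A base distribution whose threshold moves.** Let $u_0=(1,\dots,1)/\sqrt d$. Fix $a\in(r/(1+r),1)$ and $s_1<s_2$ in $(\sqrt d,2\sqrt d)$. Let $P_*$ have mass $1-a$ at $y_1u_0$ and mass $a$ at $y_2u_0$, where $y_1<y_2$ are close to $3\sqrt d/2$.

At $z=su_0$, the two values of $F$ are $F_i=\varphi(sy_i)$. Differentiating (2) shows that its unique maximizer is

$$\eta=\mathbb EF+\sqrt{\operatorname{Var}F/r}=F_2+\lambda(F_2-F_1),\qquad\lambda=\sqrt{a(1-a)/r}-(1-a)>0.$$

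If $y_1,y_2$ are close enough to $3\sqrt d/2$, then for all $s\in[s_1,s_2]$ we can write $\eta=\varphi(s\tau)$ with $y_2<\tau<2\sqrt d$. The last equation becomes

$$\tau-y_2=\lambda(y_2-y_1)\,\frac{1+s\tau}{1+sy_1}.$$

For fixed $\tau>y_1$, the right side is strictly increasing in $s$. So $s_1$ and $s_2$ give different thresholds $\tau$. Choose a small closed cube $\Gamma\subset X$ on which $\langle u_0,x\rangle$ lies strictly between these two thresholds.

Let $P_0=(1-\theta)P_*+\theta\operatorname{Unif}(\Gamma)$, and let $U$ be a spherical cap around $u_0$. Consider decisions $z=su$ with $u\in U$ and $s\in[s_1,s_2]$. As $\theta\to0$ and $U$ shrinks, $J_{P_0}(su,\eta)$ converges to $J_{P_*}(su_0,\eta)$, uniformly in $s$ and $\eta\in I$. By compactness, the maximizers converge uniformly as well.

We can therefore fix $\theta$, $U$ and $c_0>0$ so that all these decisions lie in $Z$, and each maximizer $\eta_0(z)$ is at least $2c_0$ above the values of $F$ at both atoms and at least $2c_0$ below $1$.

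Put $\Psi_0=\mathbb E_{P_0}(\eta-F)_+^2$. On the interval $|\eta-\eta_0(z)|\le c_0$, we have $\Psi_0\ge c$ and

$$\partial_\eta^2J_{P_0}=-\kappa\,\frac{P_0(F<\eta)^2\operatorname{Var}_{P_0}(F\mid F<\eta)}{\Psi_0^{3/2}}\le-c. \tag{8}$$

The last inequality holds because the two atoms have distinct values below $\eta$. Thus $\eta_0(z)$ is unique and continuous in $z$.

Define $\tau(u,s)$ by $\eta_0(su)=\varphi(s\,\tau(u,s))$. With $\theta$ and $U$ small enough, $\langle u,x\rangle$ lies between $\tau(u,s_1)$ and $\tau(u,s_2)$ for all $u\in U$ and $x\in\Gamma$. The intermediate value theorem gives the following property.

> (∗) If $u\in U$ and the hyperplane $\langle u,x\rangle=\tau$ meets $\Gamma$, then $\tau=\tau(u,s)$ for some $s\in[s_1,s_2]$.

**Step 2: Perturbations.** Let $\Omega$ be a translate of $[0,2\pi]^d$ in the interior of the cone spanned by $U$. Choose a smooth bump $b_0\ge0$ whose support in $(0,1)^d$ is so small that its Fourier transform does not vanish on $\Omega$. Let $b$ be a small multiple of $\Delta^2b_0$, where $\Delta$ is the Laplacian. Then:

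- $b$ is orthogonal to all polynomials of degree at most $3$;
- $|\widehat b|\ge c$ on $\Omega$;
- $|b|\le\theta/\operatorname{vol}\Gamma$.

Divide $\Gamma$, taken axis-parallel, into $n\asymp h^{-d}$ cubes of side $h$ with lower corners $x_i$. For $\sigma\in\{\pm1\}^n$, put

$$b_i(x)=b\big((x-x_i)/h\big),\qquad f_\sigma=\sum_i\sigma_ib_i,\qquad P_\sigma=P_0+f_\sigma\,dx.$$

Each $P_\sigma$ is a probability distribution.

Consider a kernel $K(x)=(\tau-\langle u,x\rangle)_+^j\,g(x)$, where $j\in\{1,2,3\}$, $|\tau|\le C$, and $g$ and its derivatives up to order four are bounded by $C$ on $\Gamma$. At most $Ch^{1-d}$ of the small cubes meet the hyperplane, and on those $|\int Kb_i|\le Ch^{d+j}$. On every other cube, Taylor's theorem gives $|\int Kb_i|\le Ch^{d+4}$. Hence

$$\sum_i\Big(\int Kb_i\Big)^2\le Ch^{d+2j+1}. \tag{9}$$

For $z=su$ and $\eta=\varphi(s\tau)$ with $|\eta-\eta_0(z)|\le c_0$, we have

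$$\psi:=(\eta-F)_+=\frac{s\,(\tau-\langle u,x\rangle)_+}{(1+s\tau)(1+s\langle u,x\rangle)}.$$

So the three kernels

$$K_1=\psi,\qquad K_2=\psi^2,\qquad K_3=\psi^2-\frac{s^2}{(1+s\tau)^4}(\tau-\langle u,x\rangle)_+^2$$

have the above form with $j=1,2,3$ respectively. Their integrals against $f_\sigma$ are $C$-Lipschitz in $(u,s,\tau)$.

Apply Hoeffding's inequality with (9), and take a union bound over an $h^{d+4}$-net of these parameters. At least half of all $\sigma$ then satisfy

$$\Big|\int K_jf_\sigma\Big|\le Ch^{(d+1)/2+j}\sqrt{\log(1/h)},\qquad j=1,2,3, \tag{10}$$

for all parameter values. Call these $\sigma$ *good*.

**Step 3: Linearization.** Put $\omega=h^{(d+5)/2}$, and define

$$Rf(u,\tau)=\int(\tau-\langle u,x\rangle)_+^2f(x)\,dx.$$

Let $\sigma$ be good and write $e(\eta)=\int\psi^2f_\sigma$. Then $e'(\eta)=2\int\psi f_\sigma$, and

$$J_{P_\sigma}-J_{P_0}=-\kappa\big(\sqrt{\Psi_0+e}-\sqrt{\Psi_0}\big).$$

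By (10), this difference has Lipschitz constant at most $L_h=Ch^{(d+3)/2}\sqrt{\log(1/h)}$ on the interval $|\eta-\eta_0|\le c_0$. With (8), we obtain on this interval

$$J_{P_\sigma}(z,\eta)\le J_{P_\sigma}(z,\eta_0)+L_h|\eta-\eta_0|-c(\eta-\eta_0)^2.$$

For small $h$, the values at both endpoints are below the value at $\eta_0$. By concavity, the global maximum lies in the interval. Therefore $\mathcal D_{P_\sigma}(z)=J_{P_\sigma}(z,\eta_0)+O(L_h^2)$.

Both $L_h^2$ and $e(\eta_0)^2$ are $o(\omega)$ as $h\to0$. Expanding the square root and using (10) with $j=3$ gives

$$\mathcal D_{P_\sigma}(su)=\mathcal D_{P_0}(su)-m(u,s)\,Rf_\sigma\big(u,\tau(u,s)\big)+o(\omega), \tag{11}$$

uniformly in $u$, $s$ and good $\sigma$. Here $m(u,s)=\kappa s^2/\big(2\sqrt{\Psi_0}(1+s\tau)^4\big)$ is evaluated at the base maximizer. It is at least $c$ and does not depend on $\sigma$.

**Step 4: Separation.** A Hamming ball of radius $n/4$ contains at most $2^ne^{-n/8}$ sign vectors. Greedy selection therefore gives $e^{cn}$ good vectors at pairwise Hamming distance at least $n/4$. Take two of them, and let $f=f_\sigma-f_{\sigma'}$.

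Since $f$ is orthogonal to quadratics, $Rf(u,\tau)$ vanishes unless the hyperplane meets $\Gamma$. Its third derivative in $\tau$ is twice the marginal of $f$ in direction $u$. So its Fourier transform in $\tau$, at frequency $t$, has modulus $2|\widehat f(tu)|/|t|^3$. Plancherel's theorem and polar coordinates give

$$\int_U\int_{\mathbb R}|Rf|^2\,d\tau\,du\ge c\int_{\Omega/h}\frac{|\widehat f(v)|^2}{|v|^{d+5}}\,dv\ge ch^{d+5}\int_{\Omega/h}|\widehat f(v)|^2\,dv.$$

Now

$$\widehat f(v)=h^d\,\widehat b(hv)\sum_j(\sigma_j-\sigma'_j)e^{-\mathrm i\langle v,x_j\rangle},$$

and these exponentials are orthogonal on $\Omega/h$. The last integral is thus at least $ch^{2d}h^{-d}n\ge c$.

It follows that $|Rf(u,\tau)|\ge c\omega$ for some $u\in U$ and some $\tau$ whose hyperplane meets $\Gamma$. By (∗) and (11), $\mathcal D_{P_\sigma}$ and $\mathcal D_{P_{\sigma'}}$ differ by at least $c\omega$ at some decision. Take $h$ of order $\epsilon^{2/(d+5)}$, dividing the side of $\Gamma$ and large enough that $c\omega>10\epsilon$. Then $n\ge c\epsilon^{-2d/(d+5)}$. ∎

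## I Proof of Theorem 3

Lemmas 6 and 7 give a separated family of size at least $\exp(c\epsilon^{-\gamma_d})$. By Lemma 1(ii) and the Lipschitz continuity of $F$, each member can be replaced by an empirical distribution while changing $\mathcal D$ by at most $\epsilon$. The resulting functions are pairwise more than $8\epsilon$ apart. They must have distinct encodings, which proves the bound on bits.

Suppose each of these empirical distributions has an $\epsilon$-summary of size at most $S$. Move the atoms of each summary to a grid of mesh $c\epsilon$. Round the weights down to multiples of $c\epsilon^2/S$, and give the leftover mass to the first atom. By Lemma 1(ii), this changes $\mathcal D$ by at most $\epsilon$.

The rounded summaries must therefore be distinct. There are at most $(CS/\epsilon)^{CS}$ of them, so

$$S\log(CS/\epsilon)\ge c\epsilon^{-\gamma_d}.$$

This gives $S\ge c\epsilon^{-\gamma_d}/\log(1/\epsilon)$. ∎
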